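# Time-Reversed Equilibria and the Horizon-Uniform Mean-Field Limit of Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a discrete-time mean-field game describes the exact Nash equilibria of the underlying $N$-player games uniformly in the horizon. We consider entropy-regularized games, discounted or not, with finite state and action spaces, $C^2$ dependence on the population, and positive transition probabilities. Suppose that the finite- and infinite-horizon mean-field equilibria are unique and nondegenerate. Then the empirical measures of all closed-loop Nash equilibria stay within $O(N^{-1/2})$ of the mean-field flow, in expectation and uniformly in the horizon, if and only if the mean-field terminal value problem of Aydın, Başar and Saldi has a unique and nondegenerate solution for every terminal value. No monotonicity or smallness is assumed. When this condition holds and $N$ exceeds a threshold independent of the horizon, each finite-horizon game has exactly one Nash equilibrium. Its policies are within $O(1/N)$ of the mean-field feedback, and they converge to an exact stationary equilibrium as the horizon grows. If the prediction must also tolerate numerical error, the hypothesis on finite- and infinite-horizon equilibria is necessary too.

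## 1 Introduction

### 1.1 Motivation and Statement of the Problem

A mean-field game (MFG) is solved for the sake of a Markov game with many players. The usual estimates connecting the two have constants that grow with the horizon $T$. This is a serious limitation for stationary and average-cost models, which are meant to describe long horizons. One player moves the empirical measure by only $O(1/N)$, but the others react, and the consequences accumulate over $T$ periods. When $T\gg N$, it is not clear that a single player is negligible.

Aydın, Başar and Saldi [1] introduced an object that describes the end of a long game. Their *mean-field terminal value problem* prescribes a $Q$-function at time $0$ and asks for an equilibrium on $\{\dots,-1,0\}$, with no initial measure. Its solutions are called *time-reversed mean-field equilibria* (TRMFEs). In [1], uniqueness of the TRMFE is a computational hypothesis: under it, a finite-horizon scheme finds a stationary mean-field equilibrium (MFE).

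We show that this hypothesis also governs the finite-player game. Our questions are the following.

**Q1)** For which MFGs do the exact $N$-player equilibria approach the MFE uniformly in the horizon?

**Q2)** When do long finite-horizon $N$-player equilibria settle into a stationary equilibrium close to the one predicted by the MFG?

For the smooth, well-posed games of Section 2, uniqueness and nondegeneracy of the TRMFE is the exact answer to Q1 at the sampling rate $N^{-1/2}$. It is also sufficient for Q2.

### 1.2 Literature Review

**The limit on a fixed horizon.** MFGs originate in [16, 18]. In discrete time, an MFE yields approximate equilibria of large games [21]. Convergence of exact closed-loop equilibria is a different problem. In continuous time it has been treated through the master equation [5], for finite state spaces in [3, 7], and by compactness in [17]. The closest discrete-time result is due to Höfer, Soner and Yılmaz [15]. They prove uniqueness of symmetric Markov perfect equilibria for all $N$, and their mean-field convergence, for small time steps and short horizons.

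**Long horizons.** Redaelli [19] proves uniform-in-time convergence of closed-loop equilibria in displacement monotone linear-quadratic games. Cohen and Zitridis [9] obtain $N$-player turnpike estimates, and Tangpi and Zhang [22] prove convergence of open-loop ergodic equilibria, both under displacement monotonicity. History-dependent ergodic equilibria need not converge to an MFE [6]. For particles following a *prescribed* feedback, exponential stability gives uniform propagation of chaos [8, 12]. In a game the feedback is unknown and depends on $N$ and $T$. We know of no earlier necessary and sufficient condition for horizon-uniform convergence of Nash equilibria.

**Finite-horizon approximation.** The works [1, 2] give a contraction condition for finite-horizon MFGs that is weaker than the stationary one. They do not address $N$-player equilibria.

**Methods borrowed.** Comparing the $N$-player value with the mean-field value function comes from [5]. Our nondegeneracy is the stability notion of [4], extended to unbounded intervals. The compactness argument in Lemma 1 is of Sacker–Sell type [20]. The finite-window condition is modeled on that of Dobrushin and Shlosman [13], and Section 8 uses Datko's summability argument [11].

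### 1.3 Contributions

All results concern finite, entropy-regularized games with $C^2$ data and positive transition probabilities. The first three also assume unique and nondegenerate finite- and infinite-horizon MFEs.

1. Uniqueness and nondegeneracy of the TRMFE is equivalent to horizon-uniform convergence at rate $N^{-1/2}$, and to a condition on windows of bounded length (Theorem 1).
2. Under this criterion, large games have exactly one Nash equilibrium at every finite horizon, including among asymmetric and history-dependent strategies (Theorem 2).
3. Under the same criterion, these equilibria converge to an exact stationary equilibrium, which the scheme of [1] approximates (Theorem 3).
4. With no well-posedness assumption, we characterize the games in which approximate mean-field solutions predict the $N$-player game uniformly in the horizon (Theorem 4).

## 2 Mean-Field Games and $N$-Player Games

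### 2.1 Equilibria on an Interval

Let $X$ and $A$ be finite sets, $d=|X|\ge2$, and $\Delta=\mathcal P(X)$. Write $|\cdot|$ for the $\ell^1$ norm of a measure. For $v\in\mathbb R^X$, write $\|v\|$ for the maximum norm and $\operatorname{sp}(v)=\max v-\min v$. Fix $\beta\in(0,1]$, $\rho>0$, and $\Omega(u)=\sum_a u(a)\log u(a)$. The case $\beta=1$ corresponds to average cost.

**Assumption 1.** The cost $c(x,a,\mu)$ and the transition probability $p(y\mid x,a,\mu)$ are $C^2$ in $\mu$ on a neighborhood of $\Delta$, and $p\ge\lambda>0$.

Define
$$
B(\mu,v)(x)=\min_{u\in\mathcal P(A)}\Big\{\sum_a u(a)\Big[c(x,a,\mu)+\beta\sum_y p(y\mid x,a,\mu)v(y)\Big]+\rho\,\Omega(u)\Big\}.
$$
Let $\pi_x(\mu,v)$ be the minimizer, and put
$$
P_x(\mu,v)=\sum_a\pi_x(\mu,v)(a)\,p(\cdot\mid x,a,\mu),\qquad F(\mu,v)=\sum_x\mu(x)P_x(\mu,v).
$$
These maps are $C^2$, and the subscripts $\mu,v$ denote partial derivatives. Adding a constant to $v$ adds $\beta$ times that constant to $B$ and leaves $\pi,P,F$ unchanged. The matrix $B_v$ has rows $\beta P_x$. Hence, with $\alpha=\beta(1-d\lambda)<1$,
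$$
\|B_vw\|\le\|w\|,\qquad \operatorname{sp}(B_vw)\le\alpha\operatorname{sp}(w).\tag{1}
$$
Fix $R>0$ such that every $B(\mu,\cdot)$ maps $\mathcal V=\{v\in\mathbb R^X/\mathbb R\mathbf 1:\operatorname{sp}(v)\le R\}$ into itself. By (1), any large $R$ will do. For a pair $z=(\mu,v)$ put $|z|=\max\{|\mu|,\operatorname{sp}(v)\}$.

**Definition 1.** An *equilibrium* on an interval $I\subset\mathbb Z$ is a sequence $z_t=(\mu_t,v_t)\in\Delta\times\mathcal V$ such that
$$
\mu_{t+1}=F(\mu_t,v_{t+1}),\qquad v_t=B(\mu_t,v_{t+1})\qquad(t,t+1\in I).\tag{2}
$$
Its *data* are the measure at the first point of $I$ and the value at the last point, when these points exist.

Finite intervals give finite-horizon MFEs, $[0,\infty)$ gives infinite-horizon MFEs, and $(-\infty,0]$ gives TRMFEs. Constant equilibria are stationary MFEs. In the notation of [1], $v_t=\min_uQ_t(\cdot,u)$. Subtracting a minorizing measure from $p$, as is done there for average cost, changes $Q_t$ only by constants.

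Every sequence of equilibria on intervals containing $0$ has a subsequence along which the endpoints converge in $\mathbb Z\cup\{\pm\infty\}$ and the equilibria converge pointwise. The limit is an equilibrium. Finite-horizon and stationary MFEs exist by Brouwer's theorem, and equilibria on half-lines with given data exist as such limits.

Let $\zeta_t=(\xi_t,w_t)$, where $\xi_t$ has total mass zero and $w_t\in\mathbb R^X/\mathbb R\mathbf 1$. The linearization of (2) along $z$ is
$$
(L_z\zeta)_t=\big(\xi_t-F_\mu\xi_{t-1}-F_vw_t,\ \ w_t-B_\mu\xi_t-B_vw_{t+1}\big).
$$
Here $F$ is differentiated at $(\mu_{t-1},v_t)$ and $B$ at $(\mu_t,v_{t+1})$. At the first point of $I$ the first entry is simply $\xi_t$. At the last point the second entry is simply $w_t$. We call these the *boundary entries*.

**Definition 2.** An equilibrium $z$ is *nondegenerate* if $L_z\zeta=0$ has no nonzero solution of at most polynomial growth.

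**Assumption 2.** For all data, the finite-horizon MFEs of every length and the infinite-horizon MFE are unique and nondegenerate.

This assumption contains no bound that is uniform in the horizon.

### 2.2 The $N$-Player Game

Players $i=1,\dots,N$ have states $x^i_t$ for $t=-T,\dots,0$, with empirical measure $\mu^N_t$. Player $i$ chooses $u^i_t\in\mathcal P(A)$ as an arbitrary function of the history of all states. Given that history, the next states are independent, with laws $\sum_au^i_t(a)p(\cdot\mid x^i_t,a,\mu^N_t)$. For a terminal value $v\in\mathcal V$, player $i$ minimizes
$$
\mathbb E\Big[\sum_{t=-T}^{-1}\beta^{t+T}\Big(\sum_au^i_t(a)c(x^i_t,a,\mu^N_t)+\rho\,\Omega(u^i_t)\Big)+\beta^Tv(x^i_0)\Big].
$$
A *Nash equilibrium* is a strategy profile from which no player gains by deviating, whatever the initial states. A Markov one exists by backward induction and Brouwer's theorem.

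Under Assumption 2, define
$$
\operatorname{err}(N)=\sup\ \max_{-T\le t\le0}\mathbb E|\mu^N_t-\mu_t|.
$$
The supremum is over all horizons $T$, all data $(\mu,v)$, and all Nash equilibria. The initial states are independent with law $\mu$, and $(\mu_t)$ is the measure flow of the MFE with these data.

## 3 Main Results

**Theorem 1.** Under Assumptions 1 and 2, the following are equivalent.

**(a)** For every terminal value in $\mathcal V$, the TRMFE is unique and nondegenerate.

**(b)** There is $n\ge1$ such that any two equilibria on $[-n,k]$ satisfy
$$|z_0-z_0'|\le\tfrac12\max\{|\mu_{-n}-\mu'_{-n}|,\ \operatorname{sp}(v_k-v'_k)\},$$
whenever either $k=n$, or $0\le k<n$ and $v_k=v'_k$.

**(c)** There are $C$ and $\gamma\in(0,1)$ such that any two equilibria on any finite interval $[t_0,t_1]$ satisfy
$$|z_t-z'_t|\le C\big(\gamma^{t-t_0}|\mu_{t_0}-\mu'_{t_0}|+\gamma^{t_1-t}\operatorname{sp}(v_{t_1}-v'_{t_1})\big).\tag{3}$$

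**(d)** $\sup_N\sqrt N\operatorname{err}(N)<\infty$.

If these conditions fail, then $\sqrt N\operatorname{err}(N)\to\infty$. If two distinct TRMFEs $z,z'$ share a terminal value, then $\operatorname{err}(N)\ge\frac12\sup_t|\mu_t-\mu'_t|>0$ for every $N$.

*Proof.* Section 6 proves that (a), (b) and (c) are equivalent. Section 7 derives (d), and Section 8 proves the rest. ∎

The criterion controls the strategies as well as the empirical measures.

**Theorem 2.** Suppose that Assumptions 1 and 2 and condition (a) hold. There are $N_0$ and $C$ such that the following hold for all $N\ge N_0$, all $T$, and all $v\in\mathcal V$.

1. The $N$-player game has exactly one Nash equilibrium. It is symmetric and Markov.
2. At time $-k$, at every state profile, each player's mixed action is within $C/N$ of the first action of the horizon-$k$ MFE with data $(\mu^N_{-k},v)$.
3. Changing the state of one player changes the remaining equilibrium cost of any other player by at most $C/N$.

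*Proof.* This is contained in Proposition 3 of Section 7. ∎

Statement 3 holds even when $\beta=1$ and the total cost is of order $T$. We next let $T\to\infty$ with $N$ fixed.

**Theorem 3.** Under the hypotheses of Theorem 2, the stationary MFE $z_*=(\mu_*,v_*)$ is unique. There are $N_0$, $C$ and $\gamma<1$ such that the following hold for $N\ge N_0$.

1. As $k\to\infty$, the equilibrium policy at time $-k$ converges to a policy independent of $v$. The limit is a stationary Nash equilibrium of the infinite-horizon $N$-player game, with discounted cost if $\beta<1$ and average cost if $\beta=1$.
2. Its actions are within $C(|\mu^N-\mu_*|+1/N)$ of $\pi(\mu_*,v_*)$. Under its invariant law, $\mathbb E|\mu^N-\mu_*|\le C/\sqrt N$. If $\beta=1$, its average cost is within $C/N$ of that of $z_*$.
3. Let $z$ be an MFE on $[-T,0]$ with $v_0=B(\mu_0,v_0)$, which is the terminal invariance imposed in [1]. Then $\pi(\mu_0,v_0)$ is within $C(\gamma^{T/2}+N^{-1/2})$ of the stationary $N$-player policy, in mean under the invariant law.

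*Proof.* The proof occupies Section 9. ∎

Finally we drop Assumption 2. An *$\eta$-solution* with data $(\mu,v)$ is a sequence $\tilde z_t\in\Delta\times(\mathbb R^X/\mathbb R\mathbf 1)$ on $[-T,0]$ that has these data and satisfies each equation in (2) up to an error $\eta\ge0$.

**Theorem 4.** Under Assumption 1 alone, the following are equivalent.

**(A)** For all data, the finite-horizon, infinite-horizon and time-reversed equilibria are unique and nondegenerate.

**(B)** There is $C$ such that $\max_t\mathbb E|\mu^N_t-\tilde\mu_t|\le C(N^{-1/2}+\eta)$ for all $N$, $T$ and $(\mu,v)$, every $\eta$-solution with these data, and every Nash equilibrium started from independent states of law $\mu$.

*Proof.* The proof is in Section 8.2. ∎

**Remark.** The constants depend on the game, including $d$, and are obtained partly by compactness. For a unique but degenerate TRMFE, we show that the rate $N^{-1/2}$ fails, but we do not decide whether a slower rate holds. We do not claim uniqueness in the infinite-horizon $N$-player game; compare [6].

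## 4 Two Classes of Games and an Example

**Proposition 1.** Let Assumption 1 hold. Each of the following implies Assumption 2.

1. On $\Delta\times\mathcal V$, the map $F$ has Lipschitz constants $a_1,a_2$ in $\mu,v$, and $B$ has constants $b_1,b_2$, with values measured in span. For some $r>1$,
$$b_2r<1,\qquad \frac{a_1}{r}+\frac{a_2b_1}{1-b_2r}<1.\tag{4}$$
2. The kernel $p$ does not depend on $\mu$, and $c=c_0(x,a)+f(x,\mu)$ with $\langle f(\cdot,\mu)-f(\cdot,\mu'),\mu-\mu'\rangle\ge0$.

In the second case, condition (a) also holds when $\beta=1$.

*Proof.* Let $(\xi,w)$ be either the difference $z-z'$ of two equilibria with the same data, or a solution of $L_z\zeta=0$ of polynomial growth. We show that it vanishes.

*Case 1.* The interval is $[0,T]$ or $[0,\infty)$. The numbers $S_1=\sup r^{-t}|\xi_t|$ and $S_2=\sup r^{-t}\operatorname{sp}(w_t)$ are finite. They satisfy $S_2\le b_1S_1+b_2rS_2$ and $S_1\le a_1S_1/r+a_2S_2$. By (4), both are zero.

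*Case 2.* We use the argument of Lasry and Lions [18]. Here $B=f(\cdot,\mu)+\varphi(v)$, where $\varphi_x$ is concave with Lipschitz gradient $\beta P_x$. Put $E_t=\langle w_t,\xi_t\rangle$ and $h_t=\xi_{t+1}-\sum_x\xi_t(x)P_x(v_{t+1})$. Then, for some $c_1>0$,
$$E_t-\beta E_{t+1}\ge c_1|h_t|^2.\tag{5}$$
For a difference of equilibria, the left side is the monotonicity term plus Bregman divergences of $-\varphi_x$, averaged under $\mu_t$ and $\mu'_t$. Each divergence dominates a multiple of $|P_x(v_{t+1})-P_x(v'_{t+1})|^2$, and $h_t$ is the $\mu'_t$-average of these differences. For a linearized solution, the left side is $\langle Df\,\xi_t,\xi_t\rangle-\beta\langle w_{t+1},F_vw_{t+1}\rangle$. Here $F_v$ is symmetric and negative semidefinite, and $h_t=F_vw_{t+1}$. This proves (5).

The quantity $E_t$ vanishes at finite endpoints. If $\beta<1$, summing (5) with weights $\beta^t$ gives $h=0$.

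If $\beta=1$, consider a finite interval or either half-line, with the $\ell^2$ norm $\|\cdot\|_\theta$ of weights $\theta^{|t|}$, $\theta<1$. We have
$$|\xi_{t+1}|\le\alpha|\xi_t|+|h_t|,\qquad \operatorname{sp}(w_t)\le\alpha\operatorname{sp}(w_{t+1})+C|\xi_t|.$$
Hence $\|\xi\|_\theta+\|w\|_\theta\le C\|h\|_\theta$, uniformly for $\theta$ near $1$. Summation by parts in (5) gives $\|h\|_\theta^2\le C(1-\theta)\|h\|_\theta^2$, so again $h=0$.

In both cases $\xi=0$, and then $w=0$ by (1). ∎

The hypotheses of [1, Theorem 3] imply (4). In the notation of that paper, take $R=\bar L$ and $\ell=\bar LK_1/\rho>0$. Its Lipschitz estimates give $a_1=K_{\mathrm D}+\ell$, $a_2b_1=\beta\ell$ and $b_2=\beta$. Choose $r=K_{\mathrm D}+\sqrt{\ell/\beta}$. Then (4) reduces to $\beta K_{\mathrm D}+2\sqrt{\beta\ell}<1$, which is equivalent to the first condition of that theorem, and the second condition gives $r>1$.

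**Example.** Let $X=A=\{0,1\}$, $m=\mu(1)$ and $\lambda<1/2$. For arbitrary $C^2$ functions $\phi,g$, set
$$p(1\mid x,a,\mu)=\lambda+(1-2\lambda)a,\qquad c(x,a,\mu)=a\phi(m)+g(m).$$
Then $B$ is constant in $x$, so $b_1=b_2=0$ and (4) holds for large $r$. Except in the last step, equilibria follow
$$m_{t+1}=f(m_t),\qquad f(m)=\lambda+\frac{1-2\lambda}{1+e^{\phi(m)/\rho}}.$$
Every $C^2$ map $f:[0,1]\to(\lambda,1-\lambda)$ arises in this way. Condition (a) holds exactly when $f\circ f$ has a single fixed point $m_*$ and $|f'(m_*)|<1$.

Indeed, a second fixed point of $f\circ f$ gives a second TRMFE. If $|f'(m_*)|\ge1$, the constant TRMFE is degenerate. Conversely, Coppel's theorem [10] says that all orbits of a continuous self-map of a compact interval converge if there is no point of least period two. When $|f'(m_*)|<1$, compactness makes this convergence uniform. The only backward orbit is then $m_*$, and the resulting TRMFEs are nondegenerate.

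Thus both outcomes of Theorem 1 occur under Assumption 2, and the criterion allows arbitrarily large Lipschitz constants.

## 5 Properties of the Finite-Horizon Problem

### 5.1 Linear Estimates

**Lemma 1.** Let Assumption 1 hold, and let $\mathcal F$ be a family of finite-horizon equilibria.

1. Suppose that no limit $z$ of translates of members of $\mathcal F$ admits a nonzero bounded solution of $L_z\zeta=0$. Then there is $C$ such that
$$\max_s|\zeta_s|\le C\max_s|(L_z\zeta)_s|\qquad\text{for all }z\in\mathcal F\text{ and all }\zeta.\tag{6}$$
2. If (6) holds, there are $C'$ and $\gamma<1$ such that, for all $z\in\mathcal F$, $\zeta$ and $t$,
$$\max_s\gamma^{|s-t|}|\zeta_s|\le C'\max_s\gamma^{|s-t|}|(L_z\zeta)_s|.\tag{7}$$

*Proof.* If (6) fails, there are $z^j\in\mathcal F$ and $\zeta^j$ with $\max|\zeta^j|=1$ and $L_{z^j}\zeta^j\to0$ uniformly. Translate so that the maximum is attained at time $0$. A subsequential limit is a nonzero bounded solution, a contradiction.

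For (7), apply (6) to $\hat\zeta_s=\gamma^{|s-t|}\zeta_s$. The operator $L_z$ has bounded coefficients and couples only neighboring times. Hence $(L_z\hat\zeta)_s$ differs from $\gamma^{|s-t|}(L_z\zeta)_s$ by at most $C(\gamma^{-1}-1)\max|\hat\zeta|$. This term can be absorbed when $\gamma$ is close to $1$. ∎

### 5.2 The Mean-Field Feedback

Assumptions 1 and 2 are in force from here on, except in Section 8.2. On a finite interval, $L_z$ is square and injective, hence invertible. Uniqueness and compactness make the equilibrium continuous in its data, and the implicit function theorem makes it $C^2$. Its derivatives in the data are exactly the sequences $\zeta$ for which $L_z\zeta$ vanishes outside the boundary entries.

Fix a representative $v\in\mathbb R^X$ of the terminal value and set $V_0\equiv v$. For $k\ge1$, let $z$ be the equilibrium on $[-k,0]$ with data $(\mu,v)$. Define
$$\Phi_k(\mu)=\mu_{-k+1},\qquad V_k(\mu)=B\big(\mu,V_{k-1}(\Phi_k(\mu))\big)\in\mathbb R^X.$$
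By uniqueness, $v_{-j}=V_j(\mu_{-j})$ modulo constants, and $m=\Phi_k(\mu)$ solves $m=F(\mu,V_{k-1}(m))$. We keep the additive constants in $V_k$, because their dependence on $\mu$ matters to a player who can move $\mu$.

Write $G=DV_{k-1}(m)$, and evaluate the derivatives of $F$ and $B$ at $(\mu,V_{k-1}(m))$. Given $\xi$, differentiate the horizon-$(k-1)$ equilibrium from $m$ in the direction $\xi$, and prepend $\zeta_{-k}=(0,B_vG\xi)$. For the resulting $\zeta$,
$$\xi_{-k+1}=\xi,\quad\text{and all entries of }L_z\zeta\text{ vanish except one, which equals }(I-F_vG)\xi.\tag{8}$$
Thus $I-F_vG$ is invertible, and so is $I-GF_v$. Put
$$J_k(\mu)=(I-F_vG)^{-1}F_\mu,\qquad W_k(\mu)=B_v(I-GF_v)^{-1},$$
$$\mathcal R(H)=B_\mu+B_vH(I-F_vH)^{-1}F_\mu.$$
Direct differentiation gives
$$D\Phi_k=J_k,\qquad DV_k=\mathcal R(G),\qquad D\mathcal R(G)[H]=W_kHJ_k.\tag{9}$$
Also $W_k\mathbf 1=\beta\mathbf 1$, since $F_v\mathbf 1=0$. For $0\le n\le k$, form the products along $z$:
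$$J_{k,n}=J_{k-n+1}\cdots J_k,\qquad W_{k,n}=W_k\cdots W_{k-n+1}.$$
The first is the derivative of $\mu_{-k+n}$ in $\mu$. The second carries an error in the value function backward in time.

**Lemma 2.** Let $\bar T\le\infty$, and suppose that (7) holds for all finite-horizon equilibria of length at most $\bar T$. Then there is $C_0\ge1$ such that, for all $v$, $\mu$, $m'\in\Delta$ and finite $n\le k\le\bar T$,

**(H1)** $\|J_{k,n}\|\le C_0\gamma^n$, $\ \|W_{k,n}\|\le C_0$, and $\operatorname{sp}(W_{k,n}e)\le C_0\gamma^n\operatorname{sp}(e)$ for all $e$;

**(H2)** $\|(I-F_vG)^{-1}\|$, $\|DV_k\|$ and $\|D^2V_k\|$ are at most $C_0$;

**(H3)** $|m'-\Phi_k(\mu)|\le C_0\,|m'-F(\mu,V_{k-1}(m'))|$.

In particular, $\Phi_k$, $J_k$ and $W_k$ are uniformly Lipschitz. The hypothesis always holds when $\bar T$ is finite.

*Proof.* The last assertion follows from Lemma 1. The bound on $J_{k,n}$ is (7) applied to a derivative in the initial measure. The bound on $(I-F_vG)^{-1}$ follows from (7) and (8).

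Next, solve $L_z\zeta=r$, where the only nonzero entry of $r$ is a value entry $e$ at time $s=-k+n$. Then $w_s=DV_{-s}\xi_s+e$. If $w_{t+1}=DV_{-t-1}\xi_{t+1}+e'$ and $t<s$, the two linearized equations give
$$w_t=DV_{-t}\xi_t+W_{-t}e'.$$
Since $\xi_{-k}=0$, we obtain $w_{-k}=W_{k,n}e$ modulo constants, and (7) gives the span bound. Moreover, $W_k\mathbf 1=\beta\mathbf 1$ implies $\|W_ke\|\le\|e\|+C\operatorname{sp}(e)$. Summing the span bounds of the partial products bounds $\|W_{k,n}\|$.

Iterating $DV_k=B_\mu+B_vGJ_k$ gives
$$DV_k=\sum_{n<k}\Pi_nB_\mu J_{k,n},\tag{10}$$
where $\Pi_n$ is a product of $n$ matrices $B_v$ and all factors are evaluated along $z$. By (1) and (H1), this is bounded. Differentiating (9) gives
$$D^2V_k[\xi,\cdot]=W_k\,D^2V_{k-1}[J_k\xi,J_k\,\cdot]+O(|\xi|).$$
Hence $\|D^2V_k\|\le C\sum_n\|W_{k,n}\|\|J_{k,n}\|^2\le C$.

By (H2) and Taylor's formula, (H3) holds when $|m'-\Phi_k(\mu)|\le r_0$, for some fixed $r_0>0$. It remains to bound the residual $|m'-F(\mu,V_{k-1}(m'))|$ from below outside this ball. Suppose it tends to zero along a sequence. Take the horizon-$(k-1)$ equilibrium from $m'$ and prepend $(\mu,B(\mu,V_{k-1}(m')))$. Translate this sequence and the true equilibrium from $\mu$ to start at time $0$, and pass to limits. We obtain two equilibria with the same data, on a finite interval or on $[0,\infty)$, that differ at time $1$. This contradicts Assumption 2. ∎

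## 6 From Uniqueness of the TRMFE to Uniform Stability

**Proposition 2.** If (a) holds, there is exactly one equilibrium on $\mathbb Z$, and it is stationary. Moreover, (6) and (7) hold for the family of all finite-horizon equilibria.

*Proof.* Let $z_*$ be a stationary MFE.

*Step 1: the linearization at $z_*$ has no nonzero bounded solution on $\mathbb Z$.* It has the form $\mathsf E\zeta_{t+1}=\mathsf F\zeta_t$ in dimension $2(d-1)$, where
$$\mathsf E(\xi,w)=(\xi-F_vw,\ B_vw),\qquad\mathsf F(\xi,w)=(F_\mu\xi,\ w-B_\mu\xi).$$
If $\det(\theta\mathsf E-\mathsf F)$ vanished identically, the coefficients of a polynomial null vector would give a nonzero finitely supported solution. A translate of it would contradict Assumption 2.

The Weierstrass canonical form [14, Chapter XII] therefore applies. It splits the recursion into $\zeta'_{t+1}=\mathsf M\zeta'_t$ and $\zeta''_t=\mathsf N\zeta''_{t+1}$, with $\mathsf N$ nilpotent. Let $n_-,n_0,n_+$ count the eigenvalues of $\mathsf M$ inside, on, and outside the unit circle, with the size of $\mathsf N$ added to $n_+$.

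The solutions of polynomial growth form a space of dimension $n_-+n_0$ on $[0,\infty)$, and of dimension $n_0+n_+$ on $(-\infty,0]$. Nondegeneracy says that $\zeta\mapsto\xi_0$ is injective on the first space and $\zeta\mapsto w_0$ on the second. So both dimensions are at most $d-1$. Since $n_-+n_0+n_+=2(d-1)$, we get $n_0=0$, which proves the claim.

*Step 2: $z_*$ is isolated.* Lemma 1 now applies to the restrictions of $z_*$ to finite intervals. For an equilibrium $z$ on $[t_0,t_1]$, the entries of $L_{z_*}(z-z_*)$ other than the boundary entries are quadratically small in the neighboring values of $z-z_*$. Absorbing them in (7), we find $r_0>0$ and $C_1\ge1$ such that $\max_t|z_t-z_*|\le r_0$ implies
$$|z_t-z_*|\le C_1\big(\gamma^{t-t_0}|\mu_{t_0}-\mu_*|+\gamma^{t_1-t}\operatorname{sp}(v_{t_1}-v_*)\big).\tag{11}$$

Put $r_1=r_0/(4C_1)$, and take data within $r_1$ of $z_*$. Move the data along the segment from $z_*$. The quantity $\max_t|z_t-z_*|$ is continuous and starts at zero. By (11), it never lies in $(r_0/2,r_0]$, so it stays at most $r_0/2$.

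Now let $t_1\to\infty$ with $v_{t_1}=v_*$, or let $t_0\to-\infty$ with $\mu_{t_0}=\mu_*$. Equilibria on both half-lines are unique. Hence every such equilibrium with datum within $r_1$ of that of $z_*$ stays within $r_0$ of $z_*$. An equilibrium on $\mathbb Z$ with $|z_0-z_*|\le r_1$ therefore stays within $r_0$ of $z_*$ at all times. By (11) on growing intervals, it equals $z_*$.

*Step 3: connectedness.* Let $\mathcal K_n$ be the set of values $z_0$ of equilibria on $[-n,n]$. It is a continuous image of $\Delta\times\mathcal V$, so it is compact and connected. These sets decrease, so their intersection is connected. By compactness, the intersection is the set of values $z_0$ of equilibria on $\mathbb Z$. Step 2 says that $z_*$ is isolated in it. Hence it equals $\{z_*\}$, and by translation $z_*$ is the only equilibrium on $\mathbb Z$.

Every limit of finite-horizon equilibria is now covered by Assumption 2, by (a), or by Step 1. Lemma 1 completes the proof. ∎

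**Equivalence of (a), (b) and (c).** Assume (a). Apply (7) to the derivative of the equilibrium in its data, and integrate along a segment of data. This gives (c). Choosing $n$ with $2C\gamma^n\le1/2$ gives (b).

Assume (b), and let $D_t=|z_t-z'_t|$ for two TRMFEs with the same terminal value. Put $D_t=0$ for $t>0$. Then $D_t\le\frac12\max\{D_{t-n},D_{t+n}\}$ for all $t$. Hence
$$D_t\le2^{-j}\max_{|s-t|\le jn}D_s\qquad\text{for all }j,$$
and so $D\equiv0$. Differentiating (b) in the data gives the same inequality for $D_t=|\zeta_t|$ when $L_z\zeta=0$. Polynomial growth again forces $D\equiv0$. Thus (a) holds. ∎

## 7 Backward Induction in the $N$-Player Game

Throughout this section, (H1)–(H3) hold up to a horizon $\bar T\le\infty$, and $\varepsilon=N^{-1/2}$. Constants depend only on the game, $C_0$ and $\gamma$. Let $\Delta_l$ denote the set of empirical measures of $l$ points.

### 7.1 One Stage

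**Lemma 3.** Let $Y_1,\dots,Y_l$ be independent with laws $q_j\ge\lambda$. Replacing these by laws $q'_j\ge\lambda$ changes the law of $\sum_j\delta_{Y_j}$ by at most $Cl^{-1/2}\sum_j|q'_j-q_j|$ in total variation.

*Proof.* Change one law at a time, and let $S$ be the sum of the other $l-1$ terms. It suffices to show that the laws of $S+\delta_y$ and $S+\delta_{y'}$ are within $Cl^{-1/2}$.

Generate each term of $S$ by drawing uniformly from $\{y,y'\}$ with probability $2\lambda$, and from the residual law otherwise. Condition on which terms are uniform and on the values of the others. If $Z$ terms are uniform, the conditional distance is that between $\operatorname{Bin}(Z,1/2)$ and its unit shift. This equals the largest binomial probability, which is at most $(Z+1)^{-1/2}$. Finally, $\mathbb E(Z+1)^{-1}\le(2\lambda l)^{-1}$, and Jensen's inequality applies. ∎

Let $U:\Delta_{N-1}\to\mathbb R^X$ be a continuation cost: $U(\nu)(x)$ is the cost of a player at $x$ when the others have empirical measure $\nu$. For $\sigma\in\Delta_{N-2}$ and $\xi$ of mass zero, define the discrete gradient
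$$\nabla U(\sigma)\xi=(N-1)\sum_y\xi(y)\,U\Big(\frac{(N-2)\sigma+\delta_y}{N-1}\Big).$$

Suppose the next states are independent with laws $q=(q_1,\dots,q_N)$, and put $\bar q=\frac1N\sum_jq_j$. Let $\nu^i$ be their empirical measure without player $i$, and $\sigma^{ij}$ the one without players $i$ and $j$. Player $i$ faces the continuation vector $w^i(q)=\mathbb E\,U(\nu^i)$. It does not depend on $q_i$, and
$$\frac{\partial w^i}{\partial q_j}=\frac1{N-1}\,\mathbb E\,\nabla U(\sigma^{ij})\qquad(j\ne i).\tag{12}$$
At a profile $(x_1,\dots,x_N)$ with empirical measure $\mu$, the equilibria of the stage game correspond to the solutions of
$$q_i=P_{x_i}(\mu,w^i(q)),\qquad i=1,\dots,N.\tag{13}$$
Player $i$ uses $\pi_{x_i}(\mu,w^i)$ and pays $B(\mu,w^i)(x_i)$. A solution exists by Brouwer's theorem.

When (13) has a unique solution at every profile, symmetry shows that these payments define a new function $U':\Delta_{N-1}\to\mathbb R^X$. We then also define two Markov kernels. Fix a state $x_*$. The kernel $\mathcal M$ on $\Delta_{N-1}$ sends $\nu$ to the equilibrium law of $\nu^1$, when player 1 is at $x_*$ and the others have measure $\nu$. The kernel $\mathcal M'$ on $\Delta_{N-2}$ is defined in the same way, with players 1 and 2 at $x_*$.

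For a function $e$ with values in $\mathbb R^X$, write $[e]=\max_\nu\operatorname{sp}(e(\nu))$. Norms of functions are supremum norms.

**Lemma 4.** There are $\delta>0$ and $N_1$ with the following property. Let $N\ge N_1$ and $1\le k\le\bar T$. Put $V=V_{k-1}$, $e=U-V$ and $h=\nabla U-DV$, and suppose that $[e],\|h\|\le\delta$. Then (13) has exactly one solution at each profile, and
$$|\bar q-\Phi_k(\mu)|+\operatorname{sp}\big(w^i-V(\Phi_k(\mu))\big)=O([e]+\varepsilon^2),\tag{14}$$
$$U'-V_k=W_k\,\mathcal Me+O(\varepsilon^2+[e]^2),\tag{15}$$
$$\nabla U'-DV_k=W_k\,(\mathcal M'h)\,J_k+O(\varepsilon+[e]+\|h\|^2).\tag{16}$$

*Proof.* Put $m=\Phi_k(\mu)$, $G=DV(m)$ and $\eta=[e]+\varepsilon^2$. The maps $P,F,B$ and their derivatives are evaluated at $(\mu,V(m))$ unless stated otherwise.

*Step 1: location of the solutions.* The measure $\nu^i$ has mean $\bar q+O(\varepsilon^2)$ and variance $O(\varepsilon^2)$. By (H2),
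$$w^i(q)=V(\bar q)+\mathbb E\,e(\nu^i)+O(\varepsilon^2).\tag{17}$$
Averaging (13) gives $\bar q=F(\mu,V(\bar q))+O(\eta)$. Now (H3) proves (14) for every solution.

*Step 2: comparison of two solutions.* Let $q,q'$ be solutions at two profiles that are equal, or that differ because one player moves from $y$ to $y'$. Put $\xi=0$ in the first case and $\xi=\delta_{y'}-\delta_y$ in the second. The empirical measures differ by $\xi/N$. For each unmoved player $i$, put $\psi^i=N(w^i(q')-w^i(q))$. Set
$$\Psi=|\xi|+\max_i\|\psi^i\|,\qquad\Sigma=\sum_{j=1}^N(q'_j-q_j).$$
By (13) and (14), an unmoved player satisfies
$$N(q'_i-q_i)=\partial_\mu P_{x_i}\xi+\partial_vP_{x_i}\psi^i+O(\eta\Psi).$$
The law of the moved player changes by $\sum_x\xi(x)P_x+O(\eta|\xi|)$. Since $F_\mu\xi=\sum_x\xi(x)P_x+\sum_x\mu(x)\partial_\mu P_x\xi$, summing gives
$$\sum_j|q'_j-q_j|=O(\Psi),\qquad\Sigma=F_\mu\xi+\frac1N\sum_{i\text{ unmoved}}\partial_vP_{x_i}\psi^i+O(\eta\Psi).$$

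Suppose that, along the segment from $q$ to $q'$, all the matrices $\mathbb E\nabla U(\sigma^{ij})$ lie within $\tau$ of one bounded matrix $\bar G$. Integrating (12), and using $\frac1N\sum_i\partial_vP_{x_i}=F_v+O(\varepsilon^2)$, we obtain
$$\psi^i=\bar G\Sigma+O((\tau+\eta)\Psi),\qquad(I-F_v\bar G)\Sigma=F_\mu\xi+O((\tau+\eta)\Psi).\tag{18}$$
By (14) and (H2), we may take $\bar G=G$ and $\tau=O(\varepsilon+\delta)$. Then $\Psi\le C|\xi|+C(\varepsilon+\delta)\Psi$. For small $\delta$ and large $N$, it follows that
$$\Psi=O(|\xi|),\qquad\sum_j|q'_j-q_j|=O(|\xi|).\tag{19}$$
Taking $\xi=0$ proves uniqueness.

*Step 3: the gradient.* Let $\xi\ne0$ and fix an unmoved player $i$. Let $\sigma$ be the current empirical measure of the players other than $i$ and the moved player. Take $\bar G=(\mathcal M'\nabla U)(\sigma)$.

The profile defining $\mathcal M'$ differs from ours in at most two players. Changing the omitted pair in $\sigma^{ij}$ changes the laws of at most two summands. Therefore (19) and Lemma 3 allow $\tau=O(\varepsilon)$ in (18), and
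$$\psi^i=\bar G(I-F_v\bar G)^{-1}F_\mu\xi+O(\varepsilon+[e]).$$
Multiplied by $N$, the change in the cost of player $i$ is $(B_\mu\xi+B_v\psi^i)(x_i)+O(\eta)$. The matrix $\bar G$ does not depend on $x_i,y,y'$, and $\mu=\sigma+O(\varepsilon^2)$. Hence
$$\nabla U'(\sigma)=\mathcal R(\bar G)+O(\varepsilon+[e]).$$
Finally, $\bar G=G+\mathcal M'h(\sigma)+O(\varepsilon+[e])$. Expanding $\mathcal R$ by (9) gives (16).

*Step 4: the value.* Fix $i$, let $\nu$ be the current measure of the other players, and put $\bar e=\mathcal Me(\nu)$. The discrete gradient of $e$ is bounded. By (19) and by (12) applied to $e$, we have $\mathbb E\,e(\nu^j)=\bar e+O(\varepsilon^2)$ for every $j$ and every state $x_i$.

Thus (17) gives $w^j=w+O(\varepsilon^2)$, where $w=V(\bar q)+\bar e$. Taylor's formula and (14) yield
$$\bar q-m=F_v(w-V(m))+O(\varepsilon^2+\eta^2),\qquad w-V(m)=G(\bar q-m)+\bar e+O(\eta^2).$$
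Only the span of $w-V(m)$ enters the remainders, because $F$ ignores constants and $B$ is affine along them. Solving gives $w-V(m)=(I-GF_v)^{-1}\bar e+O(\varepsilon^2+\eta^2)$, so
$$B(\mu,w^i)=V_k(\mu)+W_k(\mu)\bar e+O(\varepsilon^2+\eta^2).$$
Replacing $\mu$ by $\nu$ costs $O(\varepsilon^2)$, since $W_k(\mu)-W_k(\nu)$ annihilates constants. This proves (15). ∎

### 7.2 All Stages

**Proposition 3.** There are $N_0$ and $C$ such that, for $N\ge N_0$, all finite $T\le\bar T$ and all $v$, the three conclusions of Theorem 2 hold. The equilibrium costs $U_k$ with $k$ stages remaining satisfy
$$[U_k-V_k]\le C\varepsilon^2,\qquad\|\nabla U_k-DV_k\|\le C\varepsilon,\qquad\|U_k-V_k\|\le Ck\varepsilon^2.\tag{20}$$
For any initial law of the states and any MFE on $[-T,0]$ with terminal value $v$,
$$\|\mu^N_t-\mu_t\|_{L^2}\le C\big(\varepsilon+\gamma^{t+T}\|\mu^N_{-T}-\mu_{-T}\|_{L^2}\big).\tag{21}$$

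*Proof.* Put $U_0=V_0$, $U_k=U'_{k-1}$, $e_k=U_k-V_k$ and $h_k=\nabla U_k-DV_k$. Let $\mathcal M_k,\mathcal M'_k$ be the kernels of stage $k$, and put $\mathcal L_k=W_k\mathcal M_k$. We prove by induction that $[e_k]\le C_*\varepsilon^2$ and $\|h_k\|\le C_*\varepsilon$, with $C_*$ chosen below.

Suppose this holds at all earlier stages. If $N$ is large in terms of $C_*$, Lemma 4 applies through stage $k$. Its remainders in (15) and (16) are then $O(\varepsilon^2)$ and $O(\varepsilon)$. By (14), each kernel of stage $j$ sends a point $\nu$ to within $O(\varepsilon)$ of $\Phi_j(\nu)$ in mean. None of these implied constants depends on $C_*$.

Choose $n$ with $C_0^2\gamma^n\le1/4$. Over $n$ steps, a chain with these kernels stays within $O_n(\varepsilon)$ of the mean-field trajectory in mean. The products of the matrices $W_j$ and $J_j$ along the chain are therefore within $O_n(\varepsilon)$ of $W_{k,n}$ and $J_{k,n}$ in mean. The difference of the $W$-products annihilates constants. By (H1), for large $N$,
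$$[\mathcal L_k\cdots\mathcal L_{k-n+1}f]\le\tfrac12[f]\qquad\text{for all }f.\tag{22}$$
Likewise, $n$ successive maps $h\mapsto W_j(\mathcal M'_jh)J_j$ multiply $\|h\|$ by at most $1/2$. Iterating (15) and (16) gives
$$[e_k]\le\tfrac12[e_{k-n}]+C_n\varepsilon^2,\qquad\|h_k\|\le\tfrac12\|h_{k-n}\|+C_n\varepsilon.$$
For $k<n$ the first terms are absent, since $e_0=0$ and $h_0=0$. Taking $C_*=2C_n$ closes the induction. Equation (15) also gives $\|e_k\|\le\|e_{k-1}\|+C\varepsilon^2$, which completes (20).

The stage equilibria form a Nash equilibrium by dynamic programming. Conversely, every history following a given initial profile has positive probability under every strategy profile. A Nash equilibrium therefore remains one after every history. By induction on $k$, its actions with $k$ stages remaining solve (13) with $U=U_{k-1}$, and its remaining costs are $U_k$. This proves uniqueness. The bound on the actions follows from (14). The bound on one player's influence follows from the boundedness of $\nabla U_k$.

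Finally, let $\omega_{t+1}$ be $\mu^N_{t+1}$ minus its conditional mean. By (14),
$$\mu^N_{t+1}=\Phi_{-t}(\mu^N_t)+\omega_{t+1}+O(\varepsilon^2),\qquad\|\omega_{t+1}\|_{L^2}=O(\varepsilon).\tag{23}$$
By (H1) and the convexity of $\Delta$, the mean-field map from time $s$ to time $t$ is $C_0\gamma^{t-s}$-Lipschitz. Telescoping over $s$ gives (21). ∎

Under (a), Proposition 2 and Lemma 2 allow $\bar T=\infty$. This proves Theorem 2. For independent initial states, (21) gives (d); the values $N<N_0$ are covered by $\operatorname{err}(N)\le2$.

## 8 Necessity

### 8.1 Completion of the Proof of Theorem 1

Suppose that $\sqrt N\operatorname{err}(N)\le C_*$ for infinitely many $N$. We prove (a). The idea is that sampling noise perturbs the population in every direction at every time, so a uniform bound on its effect forces exponential stability.

Fix $T$, $v$, and $\mu$ in the convex set $\Delta^\lambda=\{\mu\in\Delta:\mu\ge\lambda\}$. Let $J(t,s)=J_{-s,t-s}$ be the derivative of $\mu_t$ in $\mu_s$ along the MFE. Lemma 2 and Proposition 3 apply with $\bar T=T$, with constants depending on $T$. Put $\omega_{-T}=\mu^N_{-T}-\mu$. Taylor's formula in (23), together with (21), gives
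$$\mu^N_t-\mu_t=\sum_{s=-T}^tJ(t,s)\,\omega_s+O_T(1/N)\qquad\text{in }L^1.$$

Given the past, $N\omega_s$ is a sum of $N$ independent, bounded, centered vectors. The conditional covariance of $\sqrt N\omega_s$ is $\frac1N\sum_j(\operatorname{diag}q_j-q_jq_j^\top)$. By (14) and (21), it converges in probability to a deterministic matrix. That matrix is at least $\lambda I$ on vectors of mass zero, since all $q_j\ge\lambda$.

Taking conditional characteristic functions successively shows that the vectors $\sqrt N\omega_s$ converge jointly to independent centered Gaussians $\Gamma_s$ with these covariances. By Fatou's lemma, $\mathbb E|\sum_sJ(t,s)\Gamma_s|\le C_*$. The first and second moments of a centered Gaussian vector are comparable, so
$$\sum_{s=-T}^t\|J(t,s)\|^2\le C_2\qquad(-T\le t\le0).\tag{24}$$
Here $C_2>1$ depends only on $C_*$, $d$ and $\lambda$. In particular, it does not depend on $T$.

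Fix $t$ and let $S_s=\sum_{r=-T}^s\|J(t,r)\|^2$. Since $J(t,r)=J(t,s)J(s,r)$, inequality (24) gives
$$S_s\le C_2\|J(t,s)\|^2=C_2(S_s-S_{s-1}).$$
Thus $S_{s-1}\le(1-1/C_2)S_s$, and
$$\|J(t,-T)\|^2\le C_2(1-1/C_2)^{t+T}\qquad\text{for all }T,\ v,\text{ and }\mu\in\Delta^\lambda.\tag{25}$$

The measures of a TRMFE lie in $\Delta^\lambda$. Given two TRMFEs with the same terminal value, integrate (25) along the segment joining their measures at time $-T$, and let $T\to\infty$. Their measure flows coincide, and then so do their values.

If $L_z\zeta=0$ along a TRMFE, then $\xi_t=J(t,-T)\xi_{-T}$ for all $T\ge -t$. Polynomial growth and (25) give $\xi=0$, and $w_0=0$ then gives $w=0$. This proves (a). It also shows that $\sqrt N\operatorname{err}(N)\to\infty$ when (a) fails.

For the last assertion, let $z,z'$ be distinct TRMFEs with the same terminal value, and fix $N$ and $t$. For each $T$, choose a Markov Nash equilibrium. Start it once from independent states of law $\mu_{-T}$ and once from law $\mu'_{-T}$. Every transition between profiles has probability at least $\lambda^N$. The two expectations of $\mu^N_t$ therefore differ by at most $2(1-(d\lambda)^N)^{t+T}$. They are within $\operatorname{err}(N)$ of $\mu_t$ and $\mu'_t$, respectively. Letting $T\to\infty$ gives $|\mu_t-\mu'_t|\le2\operatorname{err}(N)$. ∎

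### 8.2 Proof of Theorem 4

We show that both conditions are equivalent to the following estimate. There is $C$ such that, for $\eta\le1$, every finite-horizon equilibrium $z$ and every $\eta$-solution $\tilde z$ with the same data satisfy
$$\max_t|\tilde z_t-z_t|\le C\eta.\tag{26}$$
By (1), each $\tilde v_t$ is within $\eta/(1-\alpha)$ of $\mathcal V$.

*(A) implies (26).* Otherwise there are pairs with $\theta_j=\max|\tilde z^j-z^j|>j\eta_j$. The $\theta_j$ are bounded, so $\eta_j\to0$. Translate the maximum to time $0$. If $\theta_j\not\to0$, a limit gives two distinct equilibria with the same data on some interval. This contradicts (A) or Proposition 2. If $\theta_j\to0$, then (6) and Taylor's formula give $\theta_j\le C(\eta_j+\theta_j^2)$, which is again a contradiction.

*(26) implies (A).* Taking $\eta=0$ gives finite-horizon uniqueness. Taking $\tilde z=z+\theta\zeta$ with $\theta\to0$ gives (6) whenever $\xi_{-T}=0$ and $w_0=0$. These perturbations are admissible because $\mu_t\ge\lambda$ for $t>-T$. Subtracting the two boundary entries extends (6) to all $\zeta$.

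Thus finite-horizon equilibria are nondegenerate, and Lemma 1 gives (7). Integrating in the data gives (3). Sending one endpoint to infinity in (3) and (7) proves uniqueness and nondegeneracy on both half-lines.

*(A) implies (B).* Combine (26) with Theorem 1(d). The case $\eta>1$ is trivial.

*(B) implies (26).* Compare $z$ and $\tilde z$ with the same Nash equilibrium, and let $N\to\infty$. This gives $|\tilde\mu_t-\mu_t|\le C\eta$. The corresponding bound on the values follows from (1). ∎

## 9 The Stationary Limit

We prove Theorem 3. Uniqueness of $z_*$ is part of Proposition 2. Write $\operatorname{osc}f$ for the oscillation of $f(\nu)(x)$ over both $\nu$ and $x$.

Let $U_k,V_k$ correspond to a terminal value $v$. Let $\tilde U_k,\tilde V_k$ correspond to horizon $k+k'$ and terminal value $\tilde v$, where $k'\ge0$. Put $f_k=\tilde U_k-U_k$. We show that, for each large $N$, $\operatorname{osc}f_k\to0$ uniformly in $k'$ and $\tilde v$.

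*Step 1: a common reference.* By (3), the two MFEs started from $\mu$ differ by $O(\gamma^{k-j})$ after $j$ steps, uniformly in $\mu$. For fixed $j$, their $j$-step maps have uniformly bounded second derivatives. By interpolation, their first derivatives also become uniformly close as $k\to\infty$.

The series (10) has a uniformly geometric tail, so $[\tilde V_k-V_k]+\|D\tilde V_k-DV_k\|\to0$. Hence, for $k\ge k_0(N)$, the function $\tilde U_k$ satisfies the first two bounds in (20) relative to $V_k$, with $2C$ in place of $C$.

*Step 2: the recursion for $f_k$.* We claim that, for $k>k_0(N)$,
$$f_k=\mathcal L_kf_{k-1}+O(\varepsilon\operatorname{osc}f_{k-1}).\tag{27}$$
Adding a constant to $\tilde U_{k-1}$ has the same effect on both sides. We may therefore assume $\|f_{k-1}\|\le o$, where $o=\operatorname{osc}f_{k-1}$.

Fix a profile and a player, and let $\nu$ be the measure of the others. Let $q,\tilde q$ be the two stage equilibria. Put
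$$\psi^i=\tilde w^i(\tilde q)-w^i(q),\qquad\Psi=o+\max_i\|\psi^i\|,\qquad\Sigma=\frac1N\sum_j(\tilde q_j-q_j).$$
By Lemma 3 and (19), $\mathbb E_qf_{k-1}(\nu^i)=\bar f+O(\varepsilon o)$ for every $i$, where $\bar f=\mathcal M_kf_{k-1}(\nu)$. Integrating (12) for $\tilde U_{k-1}$ and linearizing (13) gives
$$\psi^i=\bar f+G\Sigma+O(\varepsilon\Psi),\qquad\Sigma=F_v(\bar f+G\Sigma)+O(\varepsilon\Psi).$$
Hence $\Psi=O(o)$ and $\psi^i=(I-GF_v)^{-1}\bar f+O(\varepsilon o)$. Linearizing $B$ proves (27). The same calculation shows that the two policies differ by $O(o)$.

*Step 3: mixing in $O(\log N)$ steps.* Run the chain with kernels $\mathcal M_k,\mathcal M_{k-1},\dots$ for $\lceil\log N/\log(1/\gamma)\rceil$ steps. The proof of (21) applies to this chain. With probability at least $1/2$, the conditional mean of its next position is therefore within $O(\varepsilon)$ of a point $m\in\Delta^\lambda$ that does not depend on the starting point.

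On that event, generate each next state uniformly on $X$ with probability $d\lambda$, and from the residual law otherwise. Condition on which draws are uniform and on all the other draws. By Chebyshev's inequality, with probability at least $1/2$, there are at least $d\lambda N/2$ uniform draws and the conditional mean is still within $O(\varepsilon)$ of $m$.

Reaching a given $\nu\in\Delta_{N-1}$ with $|\nu-m|\le\varepsilon$ then requires a uniform multinomial vector to take a specified value within $O(\sqrt N)$ of its mean. By Stirling's formula, this has probability at least a constant times $\varepsilon^{d-1}$. The number of such $\nu$ is at least a constant times $\varepsilon^{1-d}$.

Thus a product of $O(\log N)$ consecutive kernels dominates a fixed measure of mass $c_2>0$, with $c_2$ independent of $N$. It contracts oscillation in $\nu$ by the factor $1-c_2$.

*Step 4: contraction.* Write $\mathcal L^{(j)}$ and $\mathcal M^{(j)}$ for products of $j$ consecutive operators. By (22), $[\mathcal L^{(j)}f]\le C2^{-j/n}[f]$. Since $W_k-\beta I$ annihilates constants, $\mathcal L_kf=\beta\mathcal M_kf+O([f])$. Summing the errors gives
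$$\mathcal L^{(j)}f=\beta^j\mathcal M^{(j)}f+O([f]),\qquad\operatorname{osc}(\mathcal L^{(j)}f)\le C\operatorname{osc}f,$$
uniformly in $j$.

First use a fixed number of steps to make the span small relative to $\operatorname{osc}f$. Then use a fixed number of the blocks from Step 3. This yields $l=O(\log N)$ with $\operatorname{osc}(\mathcal L^{(l)}f)\le\frac14\operatorname{osc}f$.

Since $l\varepsilon\to0$, iterating (27) shows, for large $N$, that $\operatorname{osc}f_{k+j}\le2C\operatorname{osc}f_k$ for $j\le l$. It follows that
$$\operatorname{osc}f_{k+l}\le\big(\tfrac14+C'l\varepsilon\big)\operatorname{osc}f_k\le\tfrac12\operatorname{osc}f_k.$$
The initial oscillation is uniformly bounded, by (20) and (H2). This proves the claimed convergence.

*Step 5: conclusions.* The functions $U_k$ converge modulo additive constants to a function $U_\infty$ independent of $v$, and the policies converge as well. Passing to the limit in (13), the limiting policy is a stage equilibrium for $U_\infty$, with costs $U_\infty+\kappa_N$ for some constant $\kappa_N$.

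If $\beta=1$, this is the average-cost optimality equation for each player against the others. If $\beta<1$, then $U_\infty+\kappa_N/(1-\beta)$ solves each player's discounted Bellman equation. This proves statement 1.

Now take $v=v_*$, so that the MFE from $\mu_*$ is constant. Theorem 2 and (3) give the bound on the actions. In (21), let $T\to\infty$ with the elapsed time fixed, and then let the elapsed time tend to infinity. This gives the bound under the invariant law.

If $\beta=1$, then $V_k(\mu_*)=v_*+k\kappa$, where $\kappa$ is the average cost of $z_*$. Also $U_k/k\to\kappa_N$. The last bound in (20) and the boundedness of $DV_k$ give $|\kappa_N-\kappa|\le C/N$. This proves statement 2.

For statement 3 we quantify the shift argument of [1, Theorem 4]. Terminal invariance allows us to extend $z$ by $z_1=(F(\mu_0,v_0),v_0)$. Then $(z_t)$ and $(z_{t+1})$ are equilibria on $[-T,0]$ with the same terminal value. By (3),
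$$|z_{t+1}-z_t|\le C\gamma^{t+T}.$$
Comparison with $z_*$ gives $|z_s-z_*|\le C\gamma^{T/2}$ at $s=-\lfloor T/2\rfloor$. Summing the increments from $s$ to $0$ yields $|z_0-z_*|\le C\gamma^{T/2}$. Statement 2 completes the proof. ∎

## References

1. U. Aydın, T. Başar, N. Saldi. Infinite horizon mean-field terminal value problem. arXiv:2609.12768.
2. U. Aydın, T. Başar, N. Saldi. Approximation of discrete-time infinite-horizon mean-field equilibria via finite-horizon mean-field equilibria. arXiv:2509.01039.
3. E. Bayraktar, A. Cohen. Analysis of a finite state many player game using its master equation. *SIAM J. Control Optim.* 56 (2018).
4. A. Briani, P. Cardaliaguet. Stable solutions in potential mean field game systems. arXiv:1612.01877.
5. P. Cardaliaguet, F. Delarue, J.-M. Lasry, P.-L. Lions. *The Master Equation and the Convergence Problem in Mean Field Games*. Princeton University Press, 2019.
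6. P. Cardaliaguet, C. Rainer. An example of multiple mean field limits in ergodic differential games. arXiv:1907.09785.
7. A. Cecchin, G. Pelino. Convergence, fluctuations and large deviations for finite state mean field games via the master equation. *Stochastic Process. Appl.* 129 (2019).
8. A. Cohen, E. Huffman. Uniform-in-time convergence rates to a nonlinear Markov chain for mean-field interacting jump processes. arXiv:2502.20262.
9. A. Cohen, A. Zitridis. Turnpike estimates and limiting behavior for $N$-player differential games under displacement monotonicity. arXiv:2611.31906.
10. W. A. Coppel. The solution of equations by iteration. *Proc. Cambridge Philos. Soc.* 51 (1955).
11. R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.* 3 (1972).
12. F. Delarue, A. Tse. Uniform in time weak propagation of chaos on the torus. arXiv:2104.14973.
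13. R. L. Dobrushin, S. B. Shlosman. Constructive criterion for the uniqueness of Gibbs field. In *Statistical Physics and Dynamical Systems*, Birkhäuser, 1985.
14. F. R. Gantmacher. *The Theory of Matrices*, Vol. 2. Chelsea, 1959.
15. F. Höfer, H. M. Soner, A. Yılmaz. Markov perfect equilibria in discrete finite-player and mean-field games. arXiv:2507.04540.
16. M. Huang, R. P. Malhamé, P. E. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6 (2006).
17. D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. *Ann. Appl. Probab.* 30 (2020).
18. J.-M. Lasry, P.-L. Lions. Mean field games. *Jpn. J. Math.* 2 (2007).
19. D. F. Redaelli. Long-time and large-population limits of displacement monotone linear-quadratic Nash systems. arXiv:2609.31091.
20. R. J. Sacker, G. R. Sell. Existence of dichotomies and invariant splittings for linear differential systems I. *J. Differential Equations* 15 (1974).
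21. N. Saldi, T. Başar, M. Raginsky. Markov–Nash equilibria in mean-field games with discounted cost. *SIAM J. Control Optim.* 56 (2018).
22. L. Tangpi, K. Zhang. The convergence problem for ergodic mean field games. arXiv:2612.23040.
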